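\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Proof that Gradient Clipping Trains\\ Wide and Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tucat, Mukherjee, Sen, Sun and Rivasplata showed that a regularized form of gradient clipping, $\delta$-GClip, drives the squared loss of a sufficiently wide network of any depth to zero at a geometric rate. Their argument imports a PL* theorem, which in turn rests on a bound for the Hessian of the network throughout a ball. We give a short proof of the whole result, including the PL* condition, whose only outside inputs are two standard Gaussian tail bounds. The main step is a telescoping identity that writes the network, before its last activation, as an affine function plus two explicit terms per layer. No second derivative is taken, and no perturbation analysis of backpropagation is needed. The proof also gives a smaller width requirement and covers standard gradient clipping.
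\end{abstract}

\section{Introduction}

A convergence proof for a wide neural network usually has two tasks. It must show that the Jacobian of the network remains nondegenerate near the initialization, and it must keep the iterates in that neighbourhood. For deep networks the first task accounts for most of the work. A change of weights alters both the forward and the backward pass, and the usual arguments follow both changes through all the layers.

\citet{tucat} obtained such a convergence theorem for a variant of gradient clipping. They carry out the second task directly. For the first they cite \citet{lzb22}, who rely on the Hessian estimates of \citet{lzb20}.

In this note we prove the theorem from first principles. \emph{The simplification is that the backward pass can be frozen at one point and used as a family of test vectors, so that only the forward pass has to be followed.}

\subsection*{Summary of Results}

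The algorithm in question is the following.

\begin{definition}[$\delta$-GClip; \citealp{tucat}]\label{def:clip}
Given $\eta,\gamma>0$ and $\delta\in(0,1)$, the iterates on a loss $\gL$ are
\[
\vw_{t+1}=\vw_t-h_t\nabla\gL(\vw_t),\qquad
h_t=\eta\min\Big\{1,\max\Big\{\delta,\frac{\gamma}{\norm{\nabla\gL(\vw_t)}}\Big\}\Big\},
\]
where $\gamma/0=\infty$. The same formula with $\delta=0$ is standard clipping.
\end{definition}

Theorem~\ref{thm:main} recovers Theorem~2.1 of \citet{tucat} with the same radius $R$ and the same rate $(1-\frac12\eta\delta\mu)^t$. The depth and the layer widths are arbitrary, every layer is trained, and the output activation may be nonlinear. The width needed is of order $nR^2/\lambda_0$, up to a logarithm, in place of $nR^{6L+2}/(\lambda_0-\mu\rho^{-2})^2$.

\subsection*{Organization}
Section~\ref{sec:main} states the theorem and compares it with the original. Section~\ref{sec:related} describes the closest earlier arguments and what we take from them. Section~\ref{sec:proof} contains the entire proof, and Section~\ref{sec:conc} concludes.

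\paragraph{Notation}
We write $\norm{\cdot}$ for the Euclidean norm of a vector or the spectral norm of a matrix, and $B(\vw_0,R)$ for a closed Euclidean ball. A \emph{constant} depends only on the depth $L$, the activations, $\max_i\norm{\vx_i}$ and the integer $\kappa$ of Definition~\ref{def:init}. The symbol $\lesssim$ hides such a constant.

\section{The Main Result}\label{sec:main}

\begin{definition}[Network and loss]\label{def:net}
Let $m_0$ be the input dimension, let $m_1,\dots,m_L$ be the hidden widths, and put $m_{L+1}=1$ and $m=\min_{1\le l\le L}m_l$. The vector $\vw$ lists the entries of the matrices $W^{(l)}\in\mathbb R^{m_l\times m_{l-1}}$. On input $\alpha_0=\vx$ the network computes
\[
A_l=\frac{W^{(l)}}{\sqrt{m_{l-1}}},\qquad z_l=A_l\alpha_{l-1},\qquad \alpha_l=\sigma_l(z_l)\qquad(1\le l\le L+1).
\]
Each $\sigma_l$ acts coordinatewise and is Lipschitz with Lipschitz derivative, and $|\sigma_{L+1}'|\ge\rho>0$. Write $g(\vw;\vx)=z_{L+1}$ and $f(\vw;\vx)=\alpha_{L+1}$. For data $(\vx_i,y_i)_{i=1}^n$, let $\gG(\vw),\gF(\vw)\in\mathbb R^n$ list the values of $g$ and $f$ on the inputs, and set
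\[
\gL(\vw)=\tfrac12\norm{\gF(\vw)-\vy}^2,\qquad
\lambda_0=\lambda_{\min}\big(D\gG(\vw_0)D\gG(\vw_0)^{\top}\big).
\]
\end{definition}

\begin{definition}[Initialization]\label{def:init}
Fix an integer $\kappa\ge1$. Put $k_0=m_0$ and $k_l=\min\{m_l,\kappa m\}$ for $l\ge1$. The entries in the upper left $k_l\times k_{l-1}$ block of $W_0^{(l)}$ are $\mathcal N(0,m_{l-1}/k_{l-1})$, independently over all entries and layers. Any remaining entries start at zero.
\end{definition}

When no hidden width exceeds $\kappa m$, and in particular when they are all equal, this is the usual initialization by independent $\mathcal N(0,1)$ weights. The blocks serve only to accommodate arbitrarily unbalanced widths.

\begin{definition}[PL* condition and descent inequality]
Let $B$ be a ball centred at $\vw_0$. The loss is \emph{$\mu$-PL*} on $B$ if $\norm{\nabla\gL}^2\ge\mu\gL$ there. It satisfies the \emph{$\beta$-descent inequality} on $B$ if
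\[
\gL(\vw')\le\gL(\vw)+\ip{\nabla\gL(\vw)}{\vw'-\vw}+\tfrac\beta2\norm{\vw'-\vw}^2
\]
for all $\vw,\vw'\in B$ with $\gL(\vw)\le\gL(\vw_0)$. This holds in particular when $\gL$ is $\beta$-smooth on $B$.
\end{definition}

\begin{theorem}[$\delta$-GClip trains wide and deep networks]\label{thm:main}
There is a constant $C$ with the following property. Let $p\in(0,1)$ and $\Lambda=\log(2\kappa Lnm/p)$. With probability at least $1-p-(L+1)e^{-m/2}$, the statements below hold for all values of their parameters.
\begin{enumerate}
\item[(i)] On $\gB=B(\vw_0,\sqrt m)$, the maps $\gF$ and $D\gF$ have Lipschitz bounds $L_\gF,\beta_\gF\le C\sqrt n$. The $\beta_0$-descent inequality holds on $\gB$, where
\[
\beta_0:=L_\gF^2+\beta_\gF\norm{\gF(\vw_0)-\vy}\ \ge\ \lambda_0\rho^2 .
\]
\item[(ii)] If $0<\mu\le\lambda_0\rho^2$ and
\begin{equation}\label{eq:width}
m\ge\frac{CnR^2\Lambda}{\lambda_0},
\end{equation}
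then $B(\vw_0,R)\subseteq\gB$ and $\gL$ is $\mu$-PL* on $B(\vw_0,R)$.
\item[(iii)] Let $\beta\ge\mu$, $0<\eta\le1/\beta$, $\gamma>0$ and $\delta\in(0,1)$. Suppose that the hypotheses of (ii) hold with
\begin{equation}\label{eq:R}
R=\frac{\eta\sqrt{2\beta}\sqrt{\gL(\vw_0)}}{1-\sqrt{1-\frac12\eta\delta\mu}},
\end{equation}
and that the $\beta$-descent inequality holds on $B(\vw_0,R)$; every $\beta\ge\beta_0$ qualifies. Then the iterates of $\delta$-GClip remain in $B(\vw_0,R)$ and converge to a point $\vw_*$ of that ball with $\gL(\vw_*)=0$. For all $t\ge0$,
\[
\gL(\vw_t)\le\gL(\vw_0)\big(1-\tfrac12\eta\delta\mu\big)^t,\qquad
\norm{\vw_t-\vw_*}\le4\sqrt{\gL(\vw_t)/\mu}.
\]
\end{enumerate}
\end{theorem}

\paragraph{Comparison with the original statement.}
We check that this contains Theorem~2.1 of \citet{tucat}.

\emph{Standing hypotheses.} Their proof assumes a positive definite initial tangent kernel, through their Theorem~4.1. Some such assumption is necessary, since equal inputs with different labels cannot be fitted. The least eigenvalue of the kernel of $\gF$ lies between $\rho^2\lambda_0$ and $\norm{\sigma_{L+1}'}_\infty^2\lambda_0$, so using $\gF$ or $\gG$ affects only constants. Regularity of the hidden activations is a hypothesis of the Hessian bound on which they rely.

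\emph{Small parameters.} Their statement takes $\eta,\mu,\delta$ sufficiently small. We need only $\mu\le\min\{\lambda_0\rho^2,\beta\}$ and $\eta\le1/\beta$. Although they display the condition $\eta<1/\beta_\gF$, their proof also needs $\eta<1/\beta$, in their Lemma~5.3. The expression $\beta_0$ is the smoothness bound they use, and for it $\mu\le\beta$ is automatic.

\emph{Width.} They require $m=\tilde\Omega\big(nR^{6L+2}/(\lambda_0-\mu\rho^{-2})^2\big)$. We shall see that $\lambda_0\lesssim1$, so $(\lambda_0-\mu\rho^{-2})^2\lesssim\lambda_0$, and their requirement implies \eqref{eq:width} when $R\ge1$. By \eqref{eq:Rlarge} below, $R\ge1$ as soon as $\mu$ or $\delta$ is small, unless the initial loss is already zero.

\emph{Initialization.} Their theorem asserts that a suitable random initialization exists. Taking $\kappa=1$ provides one for every choice of widths, with $C$ independent of the widths. Independent $\mathcal N(0,1)$ weights are covered whenever the ratios of hidden widths are bounded. This includes the equal-width setting in which \citet[Section~3.3.2]{lzb20} work.

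\section{Related Works}\label{sec:related}

\paragraph{Gradient Clipping.}
\citet{zhang} analyse the convergence of standard clipping to stationary points under relaxed smoothness. The regularized algorithm and its guarantee for deep networks are due to \citet{tucat}. Like them, we use only the fact that its step sizes lie in $[\eta\delta,\eta]$.

\paragraph{Stability of the Jacobian.}
The insight that nonlinearity is controlled by the $\ell_\infty$ norms of the backpropagated vectors is due to \citet{lzb20}. They decompose the Hessian into blocks, estimate $(2,2,1)$-norms of third-order tensors, and control those vectors at every point of a ball. \citet{lzb22} deduce the PL* condition. \citet{banerjee} follow the same scheme and already remove its factor $R^{3L}$, so we do not claim that improvement as new. \citet{lee} base their convergence proof on a local Lipschitz estimate for the Jacobian, and the recent Hessian bound of \citet{zhou} proceeds by perturbing both the forward and the backward pass. \citet{nguyen} gives a simple proof for ReLU networks that uses only the Gram matrix of the last hidden layer. Its least eigenvalue can be smaller than that of the full kernel used here.

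Our identity \eqref{eq:identity} replaces both the Hessian calculation and the perturbation of the backward pass. It is an instance of the classical view of backpropagated vectors as Lagrange multipliers \citep{lecun}. A related exact decomposition, in which each activation is replaced by its tangent at a base network, is used by \citet{flat} to study trained networks.

\paragraph{Convergence under the PL* Condition.}
The geometric rate goes back to \citet{polyak}, and the method of bounding path length by a power of the loss to \citet{loj}. Our Lemma~\ref{lem:descent} is the potential argument of \citet{oymak}, written for variable step sizes and proved in full.

\section{Proof of the Main Result}\label{sec:proof}

\subsection{Preparatory Lemmas}

Fix a training input, which we suppress from the notation. Put $\Sigma_l=\operatorname{diag}(\sigma_l'(z_l))$ and define the backpropagated vectors by
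\begin{equation}\label{eq:back}
d_{L+1}=1,\qquad b_l=A_{l+1}^{\top}d_{l+1},\qquad d_l=\Sigma_lb_l\qquad(1\le l\le L).
\end{equation}

\begin{lemma}[Initialization]\label{lem:init}
With probability at least $1-p-(L+1)e^{-m/2}$, for every training input and $1\le l\le L$,
\begin{gather}
\norm{A_{l+1}}\lesssim1\quad\text{and}\quad\norm{\alpha_l}\lesssim\sqrt{m_l}\qquad\text{throughout }\gB,\label{eq:size}\\
\norm{b_l(\vw_0)}_\infty\lesssim\sqrt{\Lambda/m}.\label{eq:flat}
\end{gather}
\end{lemma}

\begin{lemma}[Variation of the gradient]\label{lem:grad}
If \eqref{eq:size} holds, then for all $\vw,\bar\vw\in\gB$ we have $\norm{\nabla g(\vw)}\lesssim1$ and
\[
\norm{\nabla g(\vw)-\nabla g(\bar\vw)}
\lesssim\Big(\frac1{\sqrt m}+\max_l\norm{b_l(\bar\vw)}_\infty\Big)\norm{\vw-\bar\vw}
\lesssim\norm{\vw-\bar\vw}.
\]
\end{lemma}

\begin{lemma}[Descent with variable steps]\label{lem:descent}
Suppose that $\gL$ is $\mu$-PL* and satisfies the $\beta$-descent inequality on $B(\vw_0,R)$, where $R>r:=4\sqrt{\gL(\vw_0)/\mu}$. Let $\vw_{t+1}=\vw_t-h_t\nabla\gL(\vw_t)$ with $0<h_t\le1/\beta$. Then the iterates remain in $B(\vw_0,r)$ and converge to a point $\vw_*$, and
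\[
\gL(\vw_{t+1})\le\big(1-\tfrac12h_t\mu\big)\gL(\vw_t),\qquad\norm{\vw_t-\vw_*}\le4\sqrt{\gL(\vw_t)/\mu}.
\]
\end{lemma}

These are proved in Subsection~\ref{sec:lemmas}.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We work on the event of Lemma~\ref{lem:init}.

(i) By Lemma~\ref{lem:grad}, both factors of $\nabla f=\sigma_{L+1}'(g)\nabla g$ are bounded and Lipschitz on $\gB$, with constant bounds. Stacking the $n$ gradients gives $L_\gF,\beta_\gF\lesssim\sqrt n$. For $\vw,\vw'\in\gB$ put $\Delta=\gF(\vw')-\gF(\vw)$. Then
\[
\gL(\vw')=\gL(\vw)+\ip{\gF(\vw)-\vy}{\Delta}+\tfrac12\norm\Delta^2 .
\]
Here $\norm\Delta\le L_\gF\norm{\vw'-\vw}$, and $\Delta$ is within $\frac12\beta_\gF\norm{\vw'-\vw}^2$ of $D\gF(\vw)(\vw'-\vw)$. This gives the $\beta_0$-descent inequality. Also $\beta_0\ge\norm{\nabla f(\vw_0;\vx_1)}^2\ge\rho^2\lambda_0$.

(ii) Since $\lambda_0\le\norm{\nabla g(\vw_0;\vx_1)}^2\lesssim1$, condition \eqref{eq:width} forces $R\le\sqrt m$ when $C$ is large. For $\vw\in B(\vw_0,R)$, Lemma~\ref{lem:grad} with $\bar\vw=\vw_0$ and \eqref{eq:flat} give
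\[
\norm{D\gG(\vw)-D\gG(\vw_0)}\lesssim R\sqrt{n\Lambda/m}\le\sqrt{\lambda_0/C}.
\]
For large $C$ the left side is thus at most $\frac14\sqrt{\lambda_0}$, and so $\norm{D\gG(\vw)^\top v}\ge\frac34\sqrt{\lambda_0}\norm v$ for every $v\in\mathbb R^n$. Now $\nabla\gL=D\gG^\top v$ with $v_i=\sigma_{L+1}'(\gG_i)(\gF_i-y_i)$. Hence
\[
\norm{\nabla\gL(\vw)}^2\ge\tfrac9{16}\lambda_0\rho^2\cdot2\gL(\vw)\ge\mu\gL(\vw).
\]

(iii) We may assume $\gL(\vw_0)>0$. Put $q=\frac12\eta\delta\mu<\frac12$. Rationalizing \eqref{eq:R} and using $\beta\ge\mu$, we get
\begin{equation}\label{eq:Rlarge}
R=\frac{2(1+\sqrt{1-q})\sqrt{2\beta\gL(\vw_0)}}{\delta\mu}\ge\frac{2\sqrt2+2}{\delta}\sqrt{\frac{\gL(\vw_0)}\mu}>r.
\end{equation}
As $\eta\delta\le h_t\le\eta\le1/\beta$, Lemma~\ref{lem:descent} gives the stated bounds, and $\gL(\vw_*)=0$ by continuity.
\end{proof}

\begin{remark}[Standard clipping]
The radius $r$ does not involve $\delta$. Suppose that $\gL(\vw_0)>0$, that the hypotheses of (ii) hold for some $R>r$, and that $\eta\le1/\beta_0$. Then Lemma~\ref{lem:descent} also applies when $\delta=0$. Along the trajectory $\norm{\nabla\gL}\le L_\gF\sqrt{2\gL(\vw_0)}$. Standard clipping therefore satisfies the conclusions of (iii), with $\min\{1,\gamma/(L_\gF\sqrt{2\gL(\vw_0)})\}$ in place of $\delta$ in the rate.
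\end{remark}

\subsection{Proofs of the Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
We use two standard facts, valid for $s\ge0$. A standard Gaussian exceeds $s$ in absolute value with probability at most $2e^{-s^2/2}$. A $j\times k$ matrix of independent standard Gaussians has norm greater than $\sqrt j+\sqrt k+s$ with probability at most $e^{-s^2/2}$ \citep[Theorem~II.13]{ds}.

Take $s=\sqrt m$ in the second fact. Outside an event of probability at most $(L+1)e^{-m/2}$,
\begin{equation}\label{eq:gauss}
\norm{A_l(\vw_0)}\le\frac{\sqrt{k_l}+\sqrt{k_{l-1}}+\sqrt m}{\sqrt{k_{l-1}}}\qquad(1\le l\le L+1).
\end{equation}
Moving within $\gB$ adds at most $\sqrt{m/m_{l-1}}$ to this norm. So on $\gB$ we have $\norm{A_l}\lesssim1$ for $l\ge2$, and $\norm{z_1}\lesssim\sqrt m$. Suppose that $\norm{z_l}\lesssim\sqrt m$ for some $l\le L$. Since $\sigma_l$ grows at most linearly, any $k\ge m$ coordinates of $\alpha_l$ form a vector of norm $\lesssim\sqrt k$. Applying this with $k=k_l$ and with $k=m_l$ to the two terms of
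\[
z_{l+1}=A_{l+1}(\vw_0)\alpha_l+\big(W^{(l+1)}-W_0^{(l+1)}\big)\alpha_l/\sqrt{m_l}
\]
gives $\norm{z_{l+1}}\lesssim\sqrt m$. Induction proves \eqref{eq:size}.

Next condition on initial hidden weights that satisfy \eqref{eq:gauss} for $l\le L$, leaving the output layer random. By \eqref{eq:back}, $b_l(\vw_0)=M_lA_{L+1}(\vw_0)^\top$, where $M_l$ is now a fixed matrix of norm at most a constant $c$. Each coordinate of $b_l(\vw_0)$ is thus a centred Gaussian of variance at most $c^2/m$. It exceeds $c\sqrt{2\Lambda/m}$ in absolute value with probability at most $2e^{-\Lambda}=p/(\kappa Lnm)$. Only the first $k_l\le\kappa m$ coordinates can be nonzero, so a union bound over coordinates, layers and inputs proves \eqref{eq:flat}.
\end{proof}

\begin{remark}
Under the same conditioning, each $g(\vw_0;\vx_i)$ is a centred Gaussian of variance $\lesssim1$. By Markov's inequality, $\gL(\vw_0)\lesssim(n+\norm\vy^2)/p$ outside a further event of probability at most $p$. Thus $\gL(\vw_0)$ and $\beta_0$ have bounds independent of the widths, and there is no circularity between \eqref{eq:width} and \eqref{eq:R}.
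\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Let a dot denote the derivative with respect to $\vw$ in a unit direction with blocks $U_1,\dots,U_{L+1}$. Then
\[
\dot z_1=U_1\vx/\sqrt{m_0},\qquad\dot\alpha_l=\Sigma_l\dot z_l,\qquad\dot z_{l+1}=A_{l+1}\dot\alpha_l+U_{l+1}\alpha_l/\sqrt{m_l}.
\]
By \eqref{eq:size} and induction, $\norm{\dot z_l},\norm{\dot\alpha_l}\lesssim1$ on $\gB$. In particular $\norm{\nabla g}\lesssim1$, and $z_l,\alpha_l$ have Lipschitz bounds $\lesssim1$ on $\gB$. From \eqref{eq:back} and \eqref{eq:size} we also have $\norm{b_l},\norm{d_l}\lesssim1$, which gives the last inequality of the lemma.

Now fix $\bar\vw$, and mark values at $\bar\vw$ with a bar. By \eqref{eq:back},
\[
\ip{\bar d_{l+1}}{z_{l+1}}-\ip{\bar d_l}{z_l}
=\ip{\bar d_{l+1}}{(A_{l+1}-\bar A_{l+1})\alpha_l}+\ip{\bar b_l}{\sigma_l(z_l)-\bar\Sigma_lz_l}.
\]
Summed over $1\le l\le L$, the left side telescopes to $g(\vw)-\ip{\bar d_1}{A_1\vx}$. Therefore
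\begin{equation}\label{eq:identity}
g(\vw)=\ell(\vw)+\sum_{l=1}^L\Big[\underbrace{\ip{\bar d_{l+1}}{(A_{l+1}-\bar A_{l+1})(\alpha_l-\bar\alpha_l)}}_{P_l}
+\underbrace{\ip{\bar b_l}{\sigma_l(z_l)-\bar\Sigma_lz_l}}_{Q_l}\Big],
\end{equation}
where $\ell(\vw)=\ip{\bar d_1}{A_1\vx}+\sum_l\ip{\bar d_{l+1}}{(A_{l+1}-\bar A_{l+1})\bar\alpha_l}$ is affine in $\vw$. Differentiating once and using Cauchy--Schwarz, we find
\begin{align*}
|\dot P_l|&\le\frac{\norm{\bar d_{l+1}}}{\sqrt{m_l}}\big(\norm{\alpha_l-\bar\alpha_l}+\norm{\vw-\bar\vw}\,\norm{\dot\alpha_l}\big)\lesssim\frac{\norm{\vw-\bar\vw}}{\sqrt m},\\
|\dot Q_l|&=\big|\ip{\bar b_l}{(\Sigma_l-\bar\Sigma_l)\dot z_l}\big|\lesssim\norm{\bar b_l}_\infty\norm{z_l-\bar z_l}\,\norm{\dot z_l}\lesssim\norm{\bar b_l}_\infty\norm{\vw-\bar\vw}.
\end{align*}
Both bounds vanish at $\vw=\bar\vw$, so the constant vector $\nabla\ell$ equals $\nabla g(\bar\vw)$. Summing them over $l$ and maximizing over the direction proves the lemma.
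\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Put $\phi=4\sqrt{\gL/\mu}$. We show by induction that $\norm{\vw_t-\vw_0}+\phi(\vw_t)\le r$, which is an equality at $t=0$. Assume it at time $t$; then $\gL(\vw_t)\le\gL(\vw_0)$. If $\gL(\vw_t)=0$, the gradient vanishes and the iterates stay at $\vw_t$. Otherwise consider any $\vw'=\vw_t-s\nabla\gL(\vw_t)$, with $0\le s\le h_t$, that lies in $B(\vw_0,R)$. The descent inequality and the PL* condition give
\begin{equation}\label{eq:step}
\gL(\vw_t)-\gL(\vw')\ge\tfrac s2\norm{\nabla\gL(\vw_t)}^2\ge\tfrac12\sqrt{\mu\gL(\vw_t)}\,\norm{\vw'-\vw_t}.
\end{equation}
Since $a-b\le2\sqrt a(\sqrt a-\sqrt b)$ for $a,b\ge0$, it follows that
\begin{equation}\label{eq:length}
\norm{\vw'-\vw_t}\le\phi(\vw_t)-\phi(\vw'),
\end{equation}
and hence $\norm{\vw'-\vw_0}+\phi(\vw')\le r<R$. The segment from $\vw_t$ to $\vw_{t+1}$ therefore starts inside $B(\vw_0,R)$ and never meets its boundary. So we may take $s=h_t$, which completes the induction.

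With $s=h_t$, the first inequality in \eqref{eq:step} and the PL* condition give the contraction of the loss. Summing \eqref{eq:length} gives $\sum_{j\ge t}\norm{\vw_{j+1}-\vw_j}\le\phi(\vw_t)$. Thus the iterates converge, and $\norm{\vw_t-\vw_*}\le\phi(\vw_t)$.
\end{proof}

\section{Conclusion}\label{sec:conc}

One identity supplies both of the facts about deep networks that the convergence of $\delta$-GClip requires. Based at an arbitrary point, it gives smoothness. Based at the initialization, where the backpropagated vectors have small coordinates, it gives the PL* condition. The rest of the proof is a descent estimate that holds for any sufficiently small step sizes.

Our constants may grow exponentially with the depth, and we have not tried to optimize them. The estimate of $Q_l$ uses the Lipschitz continuity of $\sigma_l'$, so an extension to ReLU networks would need a different bound for that term, as well as a substitute for the descent inequality.

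\begin{thebibliography}{99}

\bibitem[Banerjee et~al.(2022)]{banerjee}
A.~Banerjee, P.~Cisneros-Velarde, L.~Zhu and M.~Belkin.
Restricted strong convexity of deep learning models with smooth activations.
arXiv:2209.15106, 2022.

\bibitem[Davidson and Szarek(2001)]{ds}
K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, pp.~317--366. North-Holland, 2001.

\bibitem[Lanzillotta and Hofmann(2026)]{flat}
G.~Lanzillotta and T.~Hofmann.
Flat oceans: vast convex invariance at the end of training.
arXiv:2611.35280, 2026.

\bibitem[LeCun(1988)]{lecun}
Y.~LeCun.
A theoretical framework for back-propagation.
In \emph{Proceedings of the 1988 Connectionist Models Summer School}, 1988.

\bibitem[Lee et~al.(2019)]{lee}
J.~Lee, L.~Xiao, S.~S. Schoenholz, Y.~Bahri, R.~Novak, J.~Sohl-Dickstein and J.~Pennington.
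Wide neural networks of any depth evolve as linear models under gradient descent.
In \emph{NeurIPS}, 2019. arXiv:1902.06720.

\bibitem[Liu et~al.(2020)]{lzb20}
C.~Liu, L.~Zhu and M.~Belkin.
On the linearity of large non-linear models: when and why the tangent kernel is constant.
In \emph{NeurIPS}, 2020. arXiv:2010.01092.

\bibitem[Liu et~al.(2022)]{lzb22}
C.~Liu, L.~Zhu and M.~Belkin.
Loss landscapes and optimization in over-parameterized non-linear systems and neural networks.
\emph{Applied and Computational Harmonic Analysis}, 59:85--116, 2022. arXiv:2003.00307.

\bibitem[{\L}ojasiewicz(1963)]{loj}
S.~{\L}ojasiewicz.
Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels.
In \emph{Les \'Equations aux D\'eriv\'ees Partielles}, pp.~87--89. CNRS, 1963.

\bibitem[Nguyen(2021)]{nguyen}
Q.~Nguyen.
On the proof of global convergence of gradient descent for deep ReLU networks with linear widths.
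In \emph{ICML}, 2021. arXiv:2101.09612.

\bibitem[Oymak and Soltanolkotabi(2019)]{oymak}
S.~Oymak and M.~Soltanolkotabi.
Overparameterized nonlinear learning: gradient descent takes the shortest path?
In \emph{ICML}, 2019. arXiv:1812.10004.

\bibitem[Polyak(1963)]{polyak}
B.~T. Polyak.
Gradient methods for minimizing functionals.
\emph{Zh. Vychisl. Mat. Mat. Fiz.}, 3(4):643--653, 1963.

\bibitem[Tucat et~al.(2025)]{tucat}
M.~Tucat, A.~Mukherjee, P.~Sen, M.~Sun and O.~Rivasplata.
Regularized gradient clipping provably trains wide and deep neural networks.
\emph{Transactions on Machine Learning Research}, 2025. arXiv:2404.08624.

\bibitem[Zhang et~al.(2020)]{zhang}
J.~Zhang, T.~He, S.~Sra and A.~Jadbabaie.
Why gradient clipping accelerates training: a theoretical justification for adaptivity.
In \emph{ICLR}, 2020.

\bibitem[Zhou et~al.(2026)]{zhou}
J.~Zhou, P.~Wang, D.~Wagner, Y.~Lei, M.~Kloft and Y.~Ying.
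Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent.
arXiv:2606.06772, 2026.

\end{thebibliography}

\end{document}
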